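# Path Kernels and $p$-Norm Updates for Every Fixed Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-norm updates lie between the additive updates ($p=2$) and the multiplicative ones ($p\to\infty$). Takimoto and Warmuth (2003) asked whether kernels can implement them over exponentially many variables. For even integers $p$ this can be done by expanding a power. We answer the question for every fixed real $p\ge 2$, in two ways.

First, we give a deterministic variant of the update that evaluates the path kernel at complex edge inputs. It works on every digraph, including cyclic ones, and has the bounds of the $p$-norm update with $p-1$ replaced by $p$. Second, we give a randomized simulation of the update itself, to any inverse polynomial accuracy. It works on acyclic digraphs, and for features that weighted automata assign to words or trees of polynomial size. Both methods use polynomially many real operations per trial, with degree $O(p)$. If the features are sums along the paths of an acyclic digraph, then the time is also polynomial in $p$.

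We also prove two limits. Computing the predictions to exponential precision is #P-hard for every rational $p>2$ that is not an even integer. A learner whose time and mistakes have degree $o(p)$ would learn $k$-juntas in time $n^{o(k)}$. As an application, we learn halfspaces with $\ell_p$ margin $\gamma$ agnostically and improperly, with excess error $\epsilon$, in time $n(1/\epsilon)^{O(p/\gamma)}$ per trial.

**Keywords:** Kernels, $p$-Norm Updates, On-Line Algorithms, Complex Interpolation, Weighted Automata.

## 1. Introduction

Many on-line algorithms keep a linear combination $\Theta=\sum_s\alpha_s\Phi(x_s)$ of past feature vectors and predict with $f(\Theta)\cdot\Phi(x)$ for some link function $f$. When there are exponentially many features, this dot product must be computed indirectly. For additive updates $f$ is the identity, and any kernel will do. For multiplicative updates $f$ is an exponential. Takimoto and Warmuth (2003) handled this case with path kernels, provided that the loss of a path is a sum over its edges.

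The $p$-norm updates (Grove et al., 2001, Gentile, 2003) use the link $\mathrm{sgn}(a)|a|^{p-1}$, suitably normalized. Suppose the feature vectors have $p$-norm at most one, and a vector of dual norm one separates them with margin $\gamma$. Then these updates make at most $(p-1)/\gamma^2$ mistakes, however many features there are. Takimoto and Warmuth closed their paper by asking whether kernels can make these updates efficient too. The difficulty is that a fractional power of a sum neither expands nor factors.

In this paper we show that they can. For every path kernel and every real $p\ge2$, a deterministic algorithm makes at most $p/\gamma^2$ mistakes using $O((3/\gamma)^{2p+6})$ kernel evaluations per trial. So for fixed $p$, whenever the mistake bound of the direct algorithm is polynomial, essentially the same bound is attainable in polynomial time. No decomposition of the loss is needed.

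The idea is that product features commute with complex powers. Raising the edge inputs to a complex power moves the feature vector from $\ell_p$ into $\ell_r$ for a neighboring even integer $r$. A suitable average over such powers preserves the predictions of every comparator.

Our second method reproduces the predictions of the original update. It passes through the graph once and keeps a small weighted set of paths at each vertex. The features need not be products, so it also covers the features of subsequence kernels and of weighted tree automata.

**Paper outline:** Section 2 gives the definitions and a bound that is used throughout. Section 3 looks at the subset kernel and explains what is special about even exponents. Section 4 develops the algorithm with complex inputs and extends it to matrices. Section 5 simulates the update itself. Section 6 discusses the dependence on $p$, and Section 7 applies the method to halfspaces. We end with open problems in Section 8. Two proofs are given in appendices.

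**Relationship to previous work:** The closest result is the tensor kernel of Salzo et al. (2017), which handles even integer exponents. Celentano et al. (2021) treat general exponents for random feature models, in a batch setting and under distributional assumptions. Khardon et al. (2005) show that simulating Winnow over all monomials is #P-hard. We know of no earlier polynomial time implementation for path kernels and worst-case sequences when $p$ is not even.

Our tools come from elsewhere. The complex powers are those in the proof of the Riesz–Thorin theorem (Bergh and Löfström, 1976). Vedaldi and Zisserman (2012) use related powers as explicit features for Euclidean kernels. Lemma 6 is a simple form of sampling after a Lewis change of density (Lewis, 1978, Bourgain et al., 1989, Cohen and Peng, 2015). Row sampling for Kronecker products appears in Diao et al. (2019), and keeping a short summary at each stage of a dynamic program is familiar from approximate counting (Arenas et al., 2021, Feng et al., 2024). Our contribution is to turn these tools into kernel implementations of $p$-norm learning.

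## 2. Path Kernels and $p$-Norm Updates

Let $G=(V,E)$ be a digraph with a source and a sink, where the sink has no outgoing edges. Parallel edges and cycles are allowed, and a path may repeat edges. An input $x$ assigns a number to each edge. There is one feature per source-to-sink path $P$, and we write

$$\Phi(x)_P=\prod_{e\in P}x_e,\qquad K(x)=\sum_P\Phi(x)_P .$$

The usual path kernel $\Phi(x)\cdot\Phi(x')$ is $K$ evaluated at the edgewise product of $x$ and $x'$.

We will evaluate $K$ at complex inputs for which the sum converges absolutely. On an acyclic graph this takes $O(|E|)$ operations. In general, delete the zero edges and then the vertices that lie on no source-to-sink path. By absolute convergence, the remaining matrix of absolute edge inputs has spectral radius below one. Hence the linear equations for the path sums from the vertices have a unique solution, which is found in $O(|E|+|V|^3)$ operations. In our upper bounds, real arithmetic and elementary functions have unit cost.

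Fix $p\ge2$ and let $1/p+1/q=1$. For real or complex vectors define

$$\psi_p(\Theta)=\tfrac12\|\Theta\|_p^2,\qquad f_p(\Theta)_P=\|\Theta\|_p^{2-p}\,|\Theta_P|^{p-2}\Theta_P ,$$

with $f_p(0)=0$. The derivative of $\psi_p$ in direction $X$ is $\psi_p'(\Theta;X)=\mathrm{Re}\sum_P\overline{f_p(\Theta)_P}X_P$. Ball et al. (1994) prove

$$\|\Theta+X\|_p^2+\|\Theta-X\|_p^2\le2\|\Theta\|_p^2+2(p-1)\|X\|_p^2$$

for both $\ell_p$ and Schatten $p$-norms. Thus $\psi_p(\Theta+\alpha X)-\frac{p-1}2\alpha^2\|X\|_p^2$ is concave in $\alpha\in\mathbb R$, and

$$\psi_p(\Theta+\alpha X)\le\psi_p(\Theta)+\alpha\,\psi_p'(\Theta;X)+\tfrac{p-1}2\alpha^2\|X\|_p^2. \tag{2.1}$$

In the learning problem the inputs are real and scaled so that $\|\Phi(x_t)\|_p\le1$. A *comparator* is a real vector $U$ with $\|U\|_q\le1$. The direct algorithm starts at $\Theta_1=0$. In trial $t$ it predicts $\hat a_t=f_p(\Theta_t)\cdot\Phi(x_t)$ and sets $\Theta_{t+1}=\Theta_t+\alpha_t\Phi(x_t)$. We want efficient algorithms with the following guarantees.

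**G1** If $y_t\in\{\pm1\}$ and some comparator has $y_tU\cdot\Phi(x_t)\ge\gamma$ for all $t$, then $y_t\hat a_t\le0$ in at most $p/\gamma^2$ trials.

**G2** For convex 1-Lipschitz losses $\ell_1,\dots,\ell_T$ and every comparator,
$$\sum_t\ell_t(\hat a_t)\le\sum_t\ell_t(U\cdot\Phi(x_t))+\sqrt{pT}.$$

The direct algorithm has both, with $p-1$ in place of $p$. Its standard analysis tolerates small errors and a change of space.

**Lemma 1** *Let $X_1,X_2,\dots$ lie in a real normed space in which $\psi=\frac12\|\cdot\|^2$ is differentiable. Assume that for all $\Theta,\alpha,t$,*
$$\psi(\Theta+\alpha X_t)\le\psi(\Theta)+\alpha\psi'(\Theta;X_t)+c\alpha^2/2 .$$
*Let $\Lambda$ be a linear functional of norm at most one with $|\Lambda(X_t)-U\cdot\Phi(x_t)|\le\xi$. Let $\Theta_1=0$, $\Theta_{t+1}=\Theta_t+\alpha_tX_t$, and $|\hat a_t-\psi'(\Theta_t;X_t)|\le\kappa$.*

*(a) Put $\alpha_t=y_t$ when $y_t\hat a_t\le0$, and $\alpha_t=0$ otherwise. If $U$ has margin $\gamma>\xi$, then there are at most $(c+2\kappa)/(\gamma-\xi)^2$ updates.*

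*(b) Put $\alpha_t=-g_t/\sqrt{cT}$, where $g_t$ is a subgradient of $\ell_t$ at $\hat a_t$. Then the regret against $U$ is at most $\sqrt{cT}+(\kappa+\xi)T$.*

**Proof** Write $a_t=\psi'(\Theta_t;X_t)$. Summing the assumed inequality gives
$$\|\Theta_{T+1}\|^2\le2\sum_t\alpha_ta_t+c\sum_t\alpha_t^2 .$$
In (a), after $m$ updates the right side is at most $(c+2\kappa)m$, while $\|\Theta_{T+1}\|\ge\Lambda(\Theta_{T+1})\ge(\gamma-\xi)m$.

In (b), combine the display with $\Lambda(\Theta_{T+1})\le\frac12+\frac12\|\Theta_{T+1}\|^2$ to get $\sum_tg_t(a_t-\Lambda(X_t))\le\sqrt{cT}$. By convexity the regret is at most $\sum_tg_t(\hat a_t-U\cdot\Phi(x_t))$, and $|g_t|\le1$. ■

## 3. The Subset Kernel and the Even Exponents

The subset kernel comes from a series of $n$ pairs of parallel edges, where pair $i$ has inputs $1$ and $x_i$. Its features are the $2^n$ products $\prod_{i\in A}x_i$.

This kernel shows what can be gained by taking $p>2$. If all $|x_i|=n^{-1/p}$, then
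$$\|\Phi(x)\|_p^p\le e,\qquad\text{whereas}\qquad\|\Phi(x)\|_2^2\ge2^{\,n^{1-2/p}}.$$
Moving to another Euclidean kernel does not always recover the $p$-norm bound. On inputs in $\{\pm1\}^n$, the parities have normalized $p$-norm margin $\gamma=2^{-n/p}$. No Euclidean embedding gives all of them a margin above $2^{-n/2}=\gamma^{p/2}$ (Forster, 2002).

An even exponent $r=2k$ is easy to handle on any digraph, even with complex inputs. Let $\Theta=\sum_{s=1}^m\alpha_s\Phi(x_s)$ and $X=\Phi(x)$. Then

$$\|\Theta\|_r^r=\sum_P\Theta_P^k\,\overline{\Theta}_P^{\,k},\qquad
\psi_r'(\Theta;X)=\|\Theta\|_r^{2-r}\,\mathrm{Re}\sum_P\Theta_P^{k-1}\,\overline{\Theta}_P^{\,k}X_P . \tag{3.1}$$

Expand the powers by the multinomial theorem. Each term is a multiple of $K(y)$, where $y$ is an edgewise product of $r$ inputs or their conjugates. If the feature vectors lie in $\ell_r$, then Hölder's inequality gives absolute convergence. So the prediction costs at most $2\binom{m+k}{k}^2$ kernel evaluations. This is the tensor kernel computation.

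For other exponents one should not expect such a formula. The next theorem, which is in the bit model, is proved in Appendix A.

**Theorem 2** *Fix a rational $p>2$ that is not an even integer. For the subset kernel, with rational inputs and coefficients and with $b$ given in unary, computing $f_p(\Theta)\cdot\Phi(x)$ within $2^{-b}$ is #P-hard.*

This leaves two options. We can change the update and keep its guarantees, or keep the update and compute it to inverse polynomial accuracy. The next two sections take these in turn.

## 4. Path Kernels with Complex Inputs

Assume that $p$ is not an even integer. Let $r_0<p<r_1=r_0+2$ be the neighboring even integers, and put
$$\sigma(z)=\frac{1-z}{r_0}+\frac z{r_1}.$$
Choose $\theta\in(0,1)$ with $\sigma(\theta)=1/p$. For real $a$ define
$$a^{[z]}=\mathrm{sgn}(a)|a|^{p\sigma(z)},\qquad a^{\langle z\rangle}=\mathrm{sgn}(a)|a|^{q(1-\sigma(z))},$$
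where both are zero for $a=0$. We apply these maps to vectors componentwise. They are the identity at $z=\theta$. Since they respect products,

$$\Phi(x)^{[z]}=\Phi(x^{[z]}). \tag{4.1}$$

For $z$ on the line $\mathrm{Re}\,z=j$, where $j\in\{0,1\}$, put $r(z)=r_j$ and let $r'(z)$ be the dual exponent. If $\|X\|_p\le1$ and $\|U\|_q\le1$, then

$$\|X^{[z]}\|_{r(z)}\le1,\qquad\|U^{\langle z\rangle}\|_{r'(z)}\le1. \tag{4.2}$$

So every point of the two lines gives a learning problem with an even exponent and the same graph. The dot products in any one of these problems may differ from the original ones, but we will see that they are correct on average.

### 4.1 Averaging over the Two Lines

Let $\mu$ be the measure whose density at $j+i\tau$ is
$$\frac{\sin\pi\theta}{2(\cosh\pi\tau-(-1)^j\cos\pi\theta)} .$$
This is the harmonic measure of the strip $0\le\mathrm{Re}\,z\le1$ at $\theta$. It gives the two lines masses $1-\theta$ and $\theta$. The Poisson formula for the strip says that $h(\theta)=\int h\,d\mu$ for every bounded continuous function on the strip that is analytic inside (Widder, 1961).

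Given $0<\xi\le1/8$, let $L$ be the least multiple of $\xi$ that is at least $\ln(2/\xi)$. Move each point $j+i\tau$ to $j+i\tau'$, where $\tau'$ is the nearest multiple of $\xi$ in $[-L,L]$. This turns $\mu$ into a distribution $\nu$ on $O(\xi^{-1}\log(1/\xi))$ nodes. Its weights have closed forms.

The next lemma says that these nodes suffice, regardless of the graph and of how small the individual features are.

**Lemma 3** *If $\|X\|_p\le1$ and $\|U\|_q\le1$, then*
$$\Big|\sum_z\nu(z)\sum_PU_P^{\langle z\rangle}X_P^{[z]}-U\cdot X\Big|\le\xi .$$

**Proof** Put $u_P=|U_P|^q$ and $v_P=|X_P|^p$, and ignore the paths where one of these is zero. Let
$$h_P(z)=\mathrm{sgn}(U_PX_P)\,u_P^{1-\sigma(z)}v_P^{\sigma(z)},\qquad H(z)=\sum_Ph_P(z).$$
Each $h_P$ is a constant times $e^{\lambda z}$ with real $\lambda$, so the Poisson formula applies to it. On both lines $\sum_P|h_P(z)|\le1$, by (4.2). We may therefore sum over $P$, which gives
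$$\int H\,d\mu=U\cdot X .$$

Next we show that $H$ is 1-Lipschitz on each line. Let $r$ be the exponent of the line, and let $\Delta=1/r_0-1/r_1=2/(r_0r_1)$. Then
$$|h_P'(z)|=\Delta\,u_P^{1-1/r}v_P^{1/r}\,\Big|\ln\frac{v_P}{u_P}\Big|\le\frac{\Delta r}e\max(u_P,v_P).$$
Here we used $1-1/r\ge1/r$ and the bound $s^{1/r}\ln(1/s)\le r/e$ for $0<s\le1$. The sum over $P$ is at most $2\Delta r/e\le4/(er_0)<1$.

It remains to bound the average distance by which a point was moved. For $|\tau|\ge1$ the two densities sum to at most $1/(\cosh\pi\tau-1)\le3e^{-\pi|\tau|}$. So the average distance is at most $\xi/2+6e^{-\pi L}/\pi^2\le\xi$. ■

### 4.2 The Algorithm

The algorithm stores the examples with nonzero coefficients. They implicitly define one vector per node,
$$\Theta_t(z)=\sum_{s<t}\alpha_s\Phi(x_s^{[z]}).$$
In each trial it does the following.

1. Compute, by (3.1) at each node, the prediction
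$$\hat a_t=\sum_z\nu(z)\,\psi'_{r(z)}\big(\Theta_t(z);\Phi(x_t^{[z]})\big).$$
2. Choose $\alpha_t$ as in Lemma 1, with $c=p-\frac12$. All nodes share this coefficient.

When $p$ is even, we use a single node with exponent $p$ and leave the inputs unchanged.

**Theorem 4** *Let $p\ge2$ be real, let $G$ be any digraph, and assume $\|\Phi(x_t)\|_p\le1$. Given $\gamma\in(0,1]$, the algorithm with $\xi=\gamma/(4p)$ achieves G1 using*
$$O\big((3/\gamma)^{2p+6}\big)$$
*kernel evaluations per trial. Given $T\ge p$, it achieves G2 at the same cost with $\gamma=\sqrt{p/T}$. It is deterministic, the constant is absolute, and the remaining work is $O(p|E|)$ per evaluation.*

**Proof** For even $p$ the guarantees follow directly from Lemma 1 and (2.1). Otherwise consider the real vector space of families $Y=(Y(z))_z$ of complex vectors, with norm
$$\|Y\|^2=\sum_z\nu(z)\|Y(z)\|_{r(z)}^2 .$$
Let $X_t=(\Phi(x_t^{[z]}))_z$. The prediction of the algorithm is exactly $\psi'(\Theta_t;X_t)$, so $\kappa=0$.

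By (2.1), (4.1) and (4.2), the smoothness assumption of Lemma 1 holds with the constant $(1-\theta)r_0+\theta r_1-1$. The definition of $\theta$ gives
$$(1-\theta)r_0+\theta r_1-p=r_0+r_1-\frac{r_0r_1}p-p\le(\sqrt{r_1}-\sqrt{r_0})^2<\tfrac12 .$$
So the assumption holds with $c=p-\frac12$.

For a comparator $U$ define
$$\Lambda(Y)=\sum_z\nu(z)\,\mathrm{Re}\sum_PU_P^{\langle z\rangle}Y(z)_P .$$
By (4.2), Hölder's inequality and Cauchy–Schwarz, $\Lambda$ has norm at most one. Lemma 3 gives $|\Lambda(X_t)-U\cdot\Phi(x_t)|\le\xi$.

Now apply Lemma 1. Since $(\gamma-\xi)^2\ge\gamma^2(1-\frac1{2p})$, there are at most $p/\gamma^2$ updates in case (a). In case (b) the regret is at most
$$\sqrt{(p-\tfrac12)T}+\tfrac14\sqrt{T/p}\le\sqrt{pT}.$$

In both cases at most $m\le p/\gamma^2$ examples are stored. The largest exponent $2k$ in use lies between $p$ and $p+2$. Hence the number of evaluations per node is at most
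$$2\binom{m+k}k^2\le2\big(e(1+2m/p)\big)^{p+2}\le2(3e/\gamma^2)^{p+2}.$$
There are $O((p/\gamma)\log(p/\gamma))$ nodes. As $3e<9$, the stated bound follows. ■

The graph was used only to evaluate $K$. The theorem therefore holds for any family of monomials whose sum can be evaluated at complex inputs. One example is the family of spanning trees of a graph, where $K$ is a determinant.

### 4.3 Allowing Matrix Inputs

Suppose each edge receives a real matrix of a fixed shape, and let
$$\Phi(x)=\bigoplus_P\bigotimes_{e\in P}x_e .$$
Now a single block can already have exponential size. We use Schatten norms and the trace inner product.

**Theorem 5** *For acyclic $G$ and matrix inputs with $\|\Phi(x_t)\|_p\le1$, a deterministic algorithm achieves G1 and G2, with $\gamma$ as in Theorem 4. It uses $(p/\gamma)^{O(p)}$ scalar kernel evaluations per trial, each prepared in time polynomial in $p$ and the input size.*

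**Proof** Apply $[z]$ and $\langle z\rangle$ to the singular values of a matrix, keeping its singular vectors. The map $[z]$ commutes with direct sums and tensor products, so (4.1) holds. So do (2.1), (4.2) and Hölder's inequality.

In (3.1) the two sums become $\mathrm{tr}\,(\Theta^*\Theta)^k$ and $\mathrm{tr}\,(\Theta^*\Theta)^{k-1}\Theta^*X$. Each expands into at most $(m+1)^{2k}$ traces of products of feature matrices. Such a trace equals $K(y)$, where $y_e$ is the trace of the corresponding product on edge $e$.

For Lemma 3, let $a_i,b_i$ be the singular vectors of $U$, and let $a_j',b_j'$ be those of $X$. Let $u_i$ and $v_j$ be the $q$-th and $p$-th powers of the respective singular values. Then
$$H(z)=\sum_{i,j}c_{ij}\,u_i^{1-\sigma(z)}v_j^{\sigma(z)},\qquad c_{ij}=(a_i\cdot a_j')(b_i\cdot b_j').$$
By Cauchy–Schwarz, every row and column of $(|c_{ij}|)$ sums to at most one. Therefore
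$$|H'(z)|\le\frac{\Delta r}e\sum_{i,j}|c_{ij}|(u_i+v_j)<1$$
on both lines. The rest of the proofs of Lemma 3 and Theorem 4 is unchanged. ■

## 5. Simulating the Update Itself

We now compute the original prediction $f_p(\Theta)\cdot\Phi(x)$. The error will be small relative to $\|\Theta\|_p\|\Phi(x)\|_p$, however much cancellation occurs in $\Theta$.

### 5.1 Feature Circuits

A *feature circuit* $C$ is an acyclic network of gates. Each gate $g$ has an index set $I_g$ and a dimension. An example assigns a vector of that dimension to every index, as follows.

- A *leaf* has one index, and the example supplies its vector.
- At a *union gate*, $I_g$ is the disjoint union of the index sets of the children, which may be repeated. The example supplies one linear map per incoming wire, and this map is applied to the vectors of that child.
- At a *product gate* with children $g_1,g_2$, we have $I_g=I_{g_1}\times I_{g_2}$. The example supplies a bilinear map, which is applied to each pair of vectors.

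The root has dimension one, and its values form $\Phi(x)$. Let $|C|$ count the gates and wires, and let the *width* $w$ be the largest dimension. The *extent* $h(g)$ is one at a leaf, one plus the maximum over the children at a union gate, and one plus the sum over the children at a product gate. We write $h$ for the extent of the root.

An acyclic path kernel has width one. The sink is a leaf, every other vertex is a union gate, and edge $e$ multiplies by $x_e$.

For a second example, let each input be a weighted automaton with $w$ states. Its features are the weights of all words of length at most $n$. The gate for words of length at most $j$ is the union of a leaf holding the final weights and one copy of the previous gate per letter. The linear maps are the transition matrices, and the root applies the initial weights. This gives the bounded-length features of rational kernels (Cortes et al., 2004), such as the counts of all subsequences of a string.

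Weighted automata on binary trees with at most $n$ nodes are treated in the same way, with a product gate joining the two subtrees. In both cases the circuit has polynomial size and extent $O(n)$.

### 5.2 Passing Sketches Through a Circuit

We view a list of vectors in $\mathbb R^d$ as the rows of a matrix. A list $B$ is an *$\eta$-sketch* of a list $A$ if
$$(1-\eta)\|Az\|_p\le\|Bz\|_p\le(1+\eta)\|Az\|_p\qquad\text{for all }z\in\mathbb R^d .$$
The following lemma is proved in Appendix B.

**Lemma 6** *Let $p\ge2$ and $0<\eta,\delta\le1/2$, and let $A$ have $M$ rows in $\mathbb R^d$.*

*(a) With probability $1-\delta$, one can find an $\eta$-sketch consisting of*
$$k=O\big((2d)^{p/2}\eta^{-2}(d\log(1/\eta)+\log(1/\delta))\big)$$
*rescaled rows of $A$.*

*(b) Deterministically, one can find an $\eta$-sketch with at most $k=(3d/\eta)^d$ rows.*

*In both cases the time is $(M+k)\,\mathrm{poly}(p,d,\log(M+k))$.*

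Suppose a circuit is given together with its maps. All dimensions are at most $d$, and here we allow the root to have dimension above one. Let $A_g$ be the list of all vectors at gate $g$. We compute a short list $B_g$ for each gate, from the leaves up. To do so, we apply the gate to the short lists of its children and then reduce the result by Lemma 6 with accuracy $\eta'=\eta/(2h)$.

**Lemma 7** *If all reductions succeed, then the short list at the root is an $\eta$-sketch of the full list.*

**Proof** We show by induction that, for all $z$,
$$(1-\eta')^{h(g)}\|A_gz\|_p\le\|B_gz\|_p\le(1+\eta')^{h(g)}\|A_gz\|_p .$$
This is clear at a leaf. At a union gate with maps $L_j$,
$$\|A_gz\|_p^p=\sum_j\|A_{g_j}L_j^\top z\|_p^p,$$
and the induction hypothesis applies to each term.

At a product gate with bilinear map $L$,
$$\|A_gz\|_p^p=\sum_{b\in A_{g_2}}\sum_{a\in A_{g_1}}|z\cdot L(a,b)|^p .$$
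For fixed $b$, the expression $z\cdot L(a,b)$ is linear in $a$. So we may replace $A_{g_1}$ by $B_{g_1}$ in every inner sum, at the distortion allowed for $g_1$. We then exchange the sums and replace $A_{g_2}$ in the same way. The two distortions multiply.

The reduction at $g$ contributes one more factor $1\pm\eta'$. Finally, $(1+\eta')^h\le1+\eta$ and $(1-\eta')^h\ge1-\eta$. ■

A sketch preserves norms. By smoothness it also preserves predictions.

**Lemma 8** *Let $0<\epsilon\le1$ and $\eta=\epsilon^2/(15p)$. Suppose $\|\hat\Theta+s\hat X\|_p$ is within a factor $1\pm\eta$ of $\|\Theta+sX\|_p$ for all real $s$. Then*
$$|f_p(\hat\Theta)\cdot\hat X-f_p(\Theta)\cdot X|\le\epsilon\|\Theta\|_p\|X\|_p .$$

**Proof** If $\Theta$ or $X$ is zero, then so is its counterpart, and there is nothing to prove. Otherwise scale so that $\|\Theta\|_p=\|X\|_p=1$. Put $\varphi(s)=\psi_p(\Theta+sX)$, and define $\hat\varphi$ likewise. Then $|\hat\varphi-\varphi|\le3\eta\varphi$. Also $\varphi(0)=\frac12$, and $\varphi(s)\le2$ for $|s|\le1$. For such $s$, the convexity of $\hat\varphi$ and (2.1) give
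$$s\hat\varphi'(0)\le\hat\varphi(s)-\hat\varphi(0)\le s\varphi'(0)+\tfrac p2s^2+\tfrac{15}2\eta .$$
Take $s=\pm\epsilon/p$. ■

**Theorem 9** *Let $p\ge2$, and let $\Phi$ be given by a feature circuit $C$ of width $w$ and extent $h$. Let $\Theta=\sum_{s=1}^m\alpha_s\Phi(x_s)$ with arbitrary real coefficients, and put $d=(m+1)w$. A randomized algorithm finds, with probability $1-\delta$, a number $\hat a$ such that*
$$|\hat a-f_p(\Theta)\cdot\Phi(x)|\le\epsilon\|\Theta\|_p\|\Phi(x)\|_p. \tag{5.1}$$
*If there are no product gates, then its time is*
$$(2d)^{p/2}\,\mathrm{poly}(|C|,h,d,p,1/\epsilon,\log(1/\delta)).$$
*With product gates, the first factor becomes $(2d)^p$.*

**Proof** At each gate, concatenate the vectors of the $m+1$ examples. The maps act blockwise and so remain linear or bilinear. All dimensions are now at most $d$, and the columns of the root matrix are $\Phi(x_1),\dots,\Phi(x_m),\Phi(x)$.

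Apply Lemma 7 with $\eta=\epsilon^2/(15p)$, using Lemma 6(a) with failure probability $\delta/|C|$ per gate. Form $\hat\Theta$ and $\hat X$ from the columns of the sketch, and return $f_p(\hat\Theta)\cdot\hat X$. Lemma 8 gives (5.1). Before its reduction, a union gate has at most $k$ rows per incoming wire, and a product gate has at most $k^2$ rows. This gives the time bound. ■

In on-line use we draw a fresh sketch in each trial $t$, with failure probability $\delta/(2t^2)$. Lemma 1 then applies with $c=p-1$ and $\xi=0$. For G1 take $\epsilon=1/(2m+2)$, so that $\kappa\le\frac12$. For G2 we have $\|\Theta_t\|_p\le\sqrt T$, and $\epsilon=1/(2T\sqrt p)$ suffices. Thus both guarantees hold with probability $1-\delta$. A smaller $\epsilon$ brings the constant arbitrarily close to $p-1$.

### 5.3 Features That Decompose into Sums

Takimoto and Warmuth implement the Exponentiated Gradient update for the features $\Phi(x)_P=\sum_{e\in P}x_e$. In this setting $\Theta_P=\sum_{e\in P}\beta_e$, where $\beta=\sum_s\alpha_sx_s$. So one parameter per edge is enough, and the exponential dependence on $p$ disappears.

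**Theorem 10** *For sum features on an acyclic digraph, a number satisfying (5.1) can be computed from $\beta$ and $x$ deterministically in time $\mathrm{poly}(|E|,p,1/\epsilon)$.*

**Proof** Give a path $P$ from a vertex to the sink the vector $(1,\sum_{e\in P}\beta_e,\sum_{e\in P}x_e)$. Prefixing an edge $e$ acts by the linear map
$$(a_0,a_1,a_2)\mapsto(a_0,\ a_1+\beta_ea_0,\ a_2+x_ea_0).$$
This is a circuit of union gates with $d=3$ and $h\le|E|+1$. Apply Lemma 7 with Lemma 6(b), which keeps $O((hp/\epsilon^2)^3)$ rows per vertex. Then apply Lemma 8 to the last two columns at the source. ■

## 6. The Dependence on the Exponent

For product features, our running times are polynomials of degree $O(p)$. We now give evidence that the degree must grow linearly in $p$, whatever update is used.

A $k$-junta is a function from $\{\pm1\}^n$ to $\{\pm1\}$ that depends on at most $k$ variables. All known algorithms for learning juntas from random examples take time $n^{\Omega(k)}$, even under the uniform distribution (see Valiant, 2015).

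**Theorem 11** *Fix $p\ge2$ and $c\ge1$. Suppose an on-line algorithm, given an acyclic digraph and $\gamma$, makes $O((|E|/\gamma)^c)$ mistakes and uses $O((|E|/\gamma)^c)$ time per trial on every sequence satisfying the assumptions of G1. Then $\lfloor p\rfloor$-juntas can be learned with $O(n^{2c})$ mistakes and $O(n^{2c})$ time per trial.*

**Proof** Let $k=\lfloor p\rfloor$. Put $k$ bundles of $n+1$ parallel edges in series. Give each bundle the inputs $1,x_1,\dots,x_n$, all divided by $(n+1)^{1/p}$. Then $\|\Phi(x)\|_p=1$, and every parity of at most $k$ variables occurs as a feature, scaled by $(n+1)^{-k/p}$.

The Fourier coefficients of a $k$-junta have 1-norm at most $2^{k/2}$. Dividing them by $2^{k/2}$ gives a comparator with margin at least $\gamma=2^{-k/2}/(n+1)$. Finally, $|E|/\gamma=O(n^2)$ for fixed $p$. ■

By the usual conversion from mistake bounds to batch learning, $c=o(p)$ would give a junta learner with time $n^{o(k)}$.

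## 7. Learning Halfspaces with Arbitrary Label Noise

Let $x_t\in\mathbb R^n$ with $\|x_t\|_p\le1$, and let the labels $y_t\in\{\pm1\}$ be arbitrary. For $\|u\|_q\le1$, let $M_\gamma(u)$ count the trials with $y_tu\cdot x_t<\gamma$. We want to make nearly as few mistakes as $M_\gamma(u)$.

For $p=2$, Shalev-Shwartz et al. (2011) solve the batch version by placing a polynomial approximation of the sign function in a kernel space. For general $p$, Diakonikolas et al. (2020) give a proper learner whose time is exponential in $p/\gamma^2$. Theorem 4 makes the kernel approach available for all $p\ge2$. For fixed $\epsilon$, the exponent becomes $O(p/\gamma)$. In return, our learner is improper and needs more examples than theirs.

**Theorem 12** *For $p\ge2$, $0<\gamma\le1$ and $0<\epsilon\le1/2$, there is a randomized on-line algorithm whose expected number of mistakes on any such sequence of length $T$ is at most*
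$$\min_{\|u\|_q\le1}M_\gamma(u)+\epsilon T+p\,(1/\epsilon)^{O(1/\gamma)} .$$
*Its time per trial is $n\,(1/\epsilon)^{O(p/\gamma)}$.*

**Proof** There is a polynomial $g(a)=\sum_{j\le k}g_ja^j$ of degree $k=O(\gamma^{-1}\log(1/\epsilon))$ such that $|g|\le1$ on $[-1,1]$ and $|g(a)-\mathrm{sgn}(a)|\le\epsilon/2$ for $\gamma\le|a|\le1$. Indeed, Jackson's theorem gives error $1/2$ with degree $O(1/\gamma)$. Composing with the expected majority of $O(\log(1/\epsilon))$ independent signs reduces the error (Diakonikolas et al., 2010). The Chebyshev coefficients of $g$ are at most 2 in absolute value, and the coefficients of the $j$-th Chebyshev polynomial have 1-norm at most $3^j$. So $\sum_j|g_j|\le3^{k+1}$.

Take vertices $v_0,\dots,v_k$, with $v_0$ as the source. Join consecutive vertices by $n$ parallel edges carrying the coordinates of $x$. Join every $v_j$ to the sink by an edge with input $1/(k+1)$. Then $\|\Phi(x)\|_p\le1$.

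Give the path through coordinates $i_1,\dots,i_j$ the weight $3^{-k-1}g_ju_{i_1}\cdots u_{i_j}$. The resulting vector $U$ satisfies
$$\|U\|_q\le1,\qquad U\cdot\Phi(x)=g(u\cdot x)/B,\qquad\text{where }B=(k+1)3^{k+1}.$$

Run the algorithm of Theorem 4 with losses $\ell_t(a)=|a-y_t/B|$, and restart it every $T_1=\lceil pB^2/\epsilon^2\rceil$ trials. Predict with a random sign whose mean is $B\hat a_t$ clipped to $[-1,1]$. The probability of a mistake is at most $\frac B2\ell_t(\hat a_t)$.

On this scale, the loss of $U$ is $|g(u\cdot x_t)-y_t|/2$. This is always at most one, and it is at most $\epsilon/4$ in the trials not counted by $M_\gamma(u)$. By G2, the scaled regret in a complete block is at most $\frac B2\sqrt{pT_1}\le\epsilon T_1/2$. The last block adds at most $T_1$ mistakes.

Since $\sqrt{p/T_1}\ge\epsilon/(2B)$, each trial takes $(B/\epsilon)^{O(p)}$ evaluations on an acyclic graph with $O(nk)$ edges. Finally, $B=(1/\epsilon)^{O(1/\gamma)}$. ■

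## 8. Conclusion

The path kernels that implement multiplicative updates also support $p$-norm learning for every fixed $p\ge2$. Product features allow a change of exponent through the edge inputs, and this gives a deterministic algorithm on all digraphs. Sketches give the predictions of the original update, and they apply to a larger class of dynamic programs.

Several questions remain. We do not know the best constant in the degree $O(p)$, nor whether Theorem 9 can be made deterministic with comparable time. We have counted real operations and have not analyzed the precision that is needed. It would also be interesting to characterize the non-homogeneous link functions that admit efficient kernels.

## Appendix A. On the Hardness of Exact Predictions

**Proof of Theorem 2** We reduce from counting the sets $A$ with $\sum_{i\in A}a_i=\tau$, for given integers $a_1,\dots,a_n,\tau$. This problem is #P-complete.

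For the subset kernel, $\Phi(\mathbf 1)$ is the all-ones vector, and $\Phi(\mathbf 1-e_i)$ indicates the sets that omit $i$. For rational $s$ put
$$\Theta^{(s)}=\Big(\sum_ia_i-\tau+s\Big)\Phi(\mathbf 1)-\sum_ia_i\Phi(\mathbf 1-e_i).$$
Then $\Theta^{(s)}_A=\sum_{i\in A}a_i-\tau+s$. Since $f_p(\Theta)\cdot\Theta=\|\Theta\|_p^2$, a linear combination of $n+1$ predictions gives $\|\Theta^{(s)}\|_p^2$. Hence we can compute $F(s)=\|\Theta^{(s)}\|_p^p$ to any polynomial number of bits.

Let $r=\lceil p\rceil+1$. There is an integer $l$, depending only on $p$, such that
$$D=\sum_{j=0}^r(-1)^j\binom rj|l+j|^p\ne0 .$$
Otherwise $|z|^p$ would agree with a polynomial on the integers. Its growth would force $p$ to be an integer and the polynomial to be $z^p$. Then $z=-1$ would force $p$ to be even.

For $\rho>0$ with $(|l|+r)\rho\le1/2$, consider
$$\rho^{-p}\sum_{j=0}^r(-1)^j\binom rjF((l+j)\rho).$$
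Each solution $A$ contributes exactly $D$. Any other set contributes $\rho^{-p}$ times an $r$-th difference of $|z|^p$, with step $\rho$, on an interval where $|z|\ge1/2$. The $r$-th derivative is bounded there by a constant $C_p$. So the other sets together contribute at most $2^nC_p\rho^{r-p}\le2^nC_p\rho$ in absolute value. Choose $\rho=2^{-n-O(1)}$ so that this is below $|D|/4$. Dividing by $D$ and rounding gives the number of solutions. ■

## Appendix B. Reducing a List of Vectors

**Proof of Lemma 6** Discard the zero rows and work in the span of the others. An invertible change of coordinates can be undone at the end, so we may assume that the rows satisfy $\sum_ia_ia_i^\top=I$. Below, $|\cdot|$ is the Euclidean norm.

*Choosing coordinates.* For an invertible matrix $R$, put
$$b_i=Ra_i,\qquad Z=\sum_i|b_i|^p,\qquad S=\sum_i|b_i|^{p-2}b_ib_i^\top .$$
Start with $R=I$. While some unit vector $v$ has $v^\top Sv<Z/(2d)$, stretch the direction $v$ by the factor $2^{1/p}$. Symmetric Gaussian elimination finds such a vector if there is one.

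Let $c_i=(b_i\cdot v)^2/|b_i|^2$. By convexity, the stretch multiplies $|b_i|^p$ by
$$(1-c_i+2^{2/p}c_i)^{p/2}\le1+c_i .$$
So $Z$ grows by a factor of at most $1+1/(2d)$, while $|\det R|^{p/d}$ grows by $2^{1/d}$. The ratio $Z/|\det R|^{p/d}$ is therefore multiplied by at most $e^{-1/(6d)}$.

Initially this ratio is at most $d$, because all $|a_i|\le1$. At all times
$$\sum_i|b_i|^2=\mathrm{tr}\,RR^\top\ge d\,|\det R|^{2/d},$$
so by the power mean inequality the ratio is at least $dM^{1-p/2}$. Hence the loop stops after at most $3pd\ln M$ steps.

Let $B$ be the matrix with the final rows $b_i$. The stopping condition and Hölder's inequality give
$$\frac Z{2d}|z|^2\le\sum_i|b_i|^{p-2}(b_i\cdot z)^2\le Z^{1-2/p}\|Bz\|_p^2 ,$$
that is,
$$Z^{1/p}|z|\le\sqrt{2d}\,\|Bz\|_p. \tag{B.1}$$

*Part (a).* Draw $k$ rows independently with probabilities $\pi_i=|b_i|^p/Z$, and scale a drawn row by $(k\pi_i)^{-1/p}$. Call the result $\hat B$. Fix $z$ with $\|Bz\|_p=1$. By (B.1), $\|\hat Bz\|_p^p$ is an average of $k$ independent variables with mean one and range $[0,(2d)^{p/2}]$. With $\zeta=\eta/3$, the Chernoff bound gives
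$$\Pr\big(|\,\|\hat Bz\|_p-1|>\zeta\big)\le2\exp\Big(-\frac{k\zeta^2}{3(2d)^{p/2}}\Big).$$

The unit sphere of the norm $\|Bz\|_p$ has a $\zeta$-net of size at most $(3/\zeta)^d$. For the stated $k$, with probability $1-\delta$ no net point deviates by more than $\zeta$. The maximum $Q$ of $\|\hat Bz\|_p$ on the sphere then satisfies $Q\le1+\zeta+\zeta Q$, so $Q\le1+3\zeta$. The minimum is at least $1-\zeta-\zeta Q\ge1-3\zeta$.

*Part (b).* Round each coordinate of $b_i/|b_i|$ to the nearest multiple of $\eta/d$. This gives a grid point $g_i$ within distance $\eta/\sqrt{2d}$. Let $\hat B$ have the rows $|b_i|g_i$. By (B.1),
$$\|(B-\hat B)z\|_p\le\frac\eta{\sqrt{2d}}Z^{1/p}|z|\le\eta\|Bz\|_p .$$
Replace all rows with the same grid point $g$ by the single row $(\sum_{i:g_i=g}|b_i|^p)^{1/p}g$. This leaves $\|\hat Bz\|_p$ unchanged, and at most $(3d/\eta)^d$ rows remain. ■
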